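# How Much Non-quasilinearity Can the Configuration LP Absorb?

Claude

*Autonomous unpublished manuscript*

## Abstract

Without quasilinearity, the configuration LP that certifies a Walrasian equilibrium can be written down only after the equilibrium prices are known. We ask how far bidders can be from quasilinear before this circularity matters. We consider $m$ items and net-substitutes bidders, each of whose marginal utility of money varies by a factor of at most $1+\varepsilon$ across bundles and payments.

There are three different worst-case thresholds. The set of Walrasian prices is contractible if $\varepsilon<1/m$, and can be disconnected if $\varepsilon>1/(m-1)$. Equilibrium prices can be chosen continuously in the preferences if $\varepsilon<2/m$, but not if $\varepsilon>2/(m-2)$. An equilibrium can be computed to precision $\delta$ in time polynomial in the market size and $\log(1/\delta)$ if $\varepsilon\le 4/(m+10)$, while deterministic algorithms need $\delta^{-\Omega(1)}$ queries if $\varepsilon\ge 4/(m-O(1))$. For piecewise-linear utilities the algorithm is exact, and exact computation is PPAD-hard at $\varepsilon=(4+o(1))/m$.

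## 1 Introduction

Few people believe that bidders are exactly quasilinear. The working belief is that they are nearly so, and that a small error in the model makes a small difference to the market.

Consider a café owner who buys a thousand sacks of ordinary beans at auction. When she is a dollar poorer, she economizes on the better beans she buys elsewhere, and her bid for one more ordinary sack rises by a tenth of a cent. If that bid sets the price, her bill rises by a dollar. A barely measurable income effect has become self-sustaining.

Niazadeh and Wilkens [2016] capture this circularity in their *induced configuration LP*. They freeze utilities at a price vector, treat the result as a quasilinear market, and characterize equilibria through the LP of that market. The LP recognizes equilibrium prices, but it needs them as input. We ask when a sequence of such LPs can find the prices, and how much of the quasilinear picture survives along the way.

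Call a bidder *$\varepsilon$-quasilinear* if her marginal utility of money varies by a factor of at most $1+\varepsilon$. We assume that the $m$ items are net substitutes, so equilibria exist for every $\varepsilon$.

**The shape of the equilibrium set.** At $\varepsilon=0$, Walrasian prices form a polytope that moves continuously with the bids. Connectedness and continuity are lost at different points.

**Theorem 1.1 (Informal).** *For $\varepsilon$-quasilinear net-substitutes bidders, the set of Walrasian prices is guaranteed to be contractible up to $\varepsilon\approx1/m$, and a continuous equilibrium price rule exists up to $\varepsilon\approx2/m$. Both constants are best possible.*

**Finding an equilibrium.** The natural procedure solves a configuration LP, updates each bidder's utility level by her surplus, and repeats. With the right choice of dual prices, this is a contraction for $\varepsilon<2/m$. Our main result is that equilibria remain tractable twice as far, and no farther.

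**Theorem 1.2 (Informal).** *For $\varepsilon$-quasilinear net-substitutes bidders with $\varepsilon\le4/(m+10)$, an equilibrium can be computed in time polynomial in the market size and the number of bits of precision. At $\varepsilon=4/(m-O(1))$, deterministic algorithms need exponentially many queries in the number of bits. At $\varepsilon=(4+o(1))/m$, exact computation is PPAD-hard.*

The algorithm uses a rule for choosing dual prices whose *relative* prices are especially stable. It holds the average price fixed and converges on everything else. The shifted prices may create excess demand, so it updates utilities by the minimum-norm base of a submodular function. Finally, it bisects on the average price.

Substitutability is essential. Without it, computing an exact *fractional* Walrasian equilibrium, in the sense of Niazadeh and Wilkens, is PPAD-hard already at $\varepsilon=2^{-m/7}$.

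**Related Work.** For quasilinear gross substitutes, existence and structure go back to Kelso and Crawford [1982] and Gul and Stacchetti [1999], and Paes Leme [2017] surveys the algorithms. With income effects, existence is due to Danilov, Koshevoy and Murota [2001] and Baldwin et al. [2020]. From the latter we take Hicksian valuations, the net-substitutes condition, and the idea of adjusting utility levels, which is in the spirit of Negishi [1960]. Their proof uses Kakutani's theorem and gives no running time. Vives [1987] studies small income effects for divisible goods.

On the computational side, Alkan [1992] treats unit-demand bidders with piecewise-linear utilities. The closest algorithm is that of Balkanski, En and Faenza [2024], for gross-substitutes valuations with frictions that are additive across item prices. It does not cover utilities that are nonlinear in the total payment. For those they prove NP-hardness, in a model that does not impose net substitutability. Lock, Qiu and Teytelboym [2024] prove PPAD-completeness for a housing exchange market with unrestricted income effects. We know of no earlier result that locates any of our three thresholds. Our last threshold separates one-dimensional from two-dimensional fixed point problems, as rank does for bimatrix games [Adsul et al., 2011; Mehta, 2014].

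## 2 Settings and Notations

There is a set $I$ of $m$ items and a set $B$ of $n\ge2$ bidders. Bidder $i$ has utility $u_i(S,a)$ when she receives $S\subseteq I$ and pays $a\in\mathbb R$, and this is nondecreasing in $S$. We write $p(S)=\sum_{j\in S}p_j$, $a^\pm=\max(\pm a,0)$ and $[a]=\min(a^+,1)$. The last two operations act coordinatewise on vectors.

**Definition 2.1.** A *$\delta$-equilibrium* is a partition $(S_i)_{i\in B}$ of $I$ with prices $p\in\mathbb R^m_+$ such that
$$u_i(S_i,p(S_i)-\delta)\ge u_i(S,p(S))\qquad\text{for all } i,S.$$
A *Walrasian equilibrium* (WE) is a $0$-equilibrium. In a *fractional* WE, each bidder receives a lottery over her optimal bundles, and each item is sold at most once in expectation, and exactly once if its price is positive.

Requiring a partition loses nothing, since an unsold free item can be given to anyone.

**Definition 2.2.** Bidder $i$ is *$\varepsilon$-quasilinear* if, for all $S$ and $a<a'$,
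$$\frac{a'-a}{1+\varepsilon}\le u_i(S,a)-u_i(S,a')\le a'-a .$$
Her *Hicksian valuation* $v_i^t$ at utility level $t$ is defined by $u_i(S,v_i^t(S))=t$. An *$\varepsilon$-auction* is one in which all bidders are $\varepsilon$-quasilinear and satisfy *net substitutes*: every $v_i^t$ is a gross-substitutes (GS) valuation.

We allow $v_i^t(\emptyset)\ne0$. The displayed condition is equivalent to
$$t'-t\le v_i^t(S)-v_i^{t'}(S)\le(1+\varepsilon)(t'-t)\qquad(t<t').\tag{1}$$
Any family of monotone valuations satisfying (1) defines a bidder.

For a profile $v$ of quasilinear valuations, let $P(v)$ be its set of Walrasian prices, and let
$$\sigma_i(v,p)=\max_S\,\{v_i(S)-p(S)\}$$
be the surplus of bidder $i$. For $t\in\mathbb R^n$, write $v^t=(v_i^{t_i})_i$. Bidder $i$'s best utility at $p$ is the unique $t_i$ with $\sigma_i(v^t,p)=0$, and at that level $u_i$ and $v_i^{t_i}$ demand the same bundles. Hence
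$$p\text{ is Walrasian, with utilities }t\iff p\in P(v^t)\text{ and }\sigma(v^t,p)=0.\tag{2}$$
The same holds for fractional WE. Thus the configuration LP of $v^t$ plays the role of the induced configuration LP. We use it because its valuations remain GS away from equilibrium.

For a monotone GS profile $v$ and a supply $b\in\mathbb Z^m$, let
$$W_v(b)=\max\Big\{\sum_iv_i(S_i):\sum_i\mathbf 1_{S_i}=b\Big\}.$$
Let $I_0=I\cup\{0\}$, let $\chi_j$ be the unit vectors, and set $\chi_0=0$ and $p_0=0$. Define
$$d_{jk}=W_v(\mathbf 1+\chi_j-\chi_k)-W_v(\mathbf 1)\qquad(j,k\in I_0).$$
We use three known facts.

**Fact 2.3** [Fujishige and Yang, 2003; Murota, 2003, Chapters 6 and 11]. *For a monotone GS profile,*
$$P(v)=\{p:p_j-p_k\ge d_{jk}\text{ for all }j,k\in I_0\},\qquad d_{jk}+d_{kl}\le d_{jl}.$$
*The value $W_v(b)$ and a maximizer are computable in polynomial time from value queries. A GS bidder's bundle is optimal if no addition, deletion or swap of one item improves it.*

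The two formulas are the local optimality criterion and the exchange inequality for the M$^\natural$-concave function $W_v$.

**Fact 2.4** [Ausubel and Milgrom, 2002]. *For GS valuations $w_i$, the function $T\mapsto\max\{\sum_{i\in T}w_i(S_i):S_i\text{ disjoint}\}$ is submodular on sets of bidders.*

Monotonicity is not needed here, because the monotone closure of a GS valuation is GS.

**Fact 2.5** [Fujishige, 1980; Grötschel et al., 1981]. *Let $f$ be submodular on $B$ with $f(\emptyset)=0$. Let $x=x(f)$ be the point of least Euclidean norm satisfying $x(T)\le f(T)$ for all $T$ and $x(B)=f(B)$. Then $x(T)=f(T)$ for every level set $T=\{i:x_i\le a\}$, and $x$ is computable in polynomial time.*

**Computational model.** We normalize $u_i(\emptyset,0)=0$ and are given $H\ge1$ with $u_i(I,0)\le H$. A query returns $v_i^t(S)$ for rational $t$, as a rational of polynomial length. In a *piecewise-linear* auction, each bidder also comes with a list of rational breakpoints. On each resulting interval, every map $t\mapsto v_i^t(S)$ is affine with coefficients of polynomial length.

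## 3 Reduction from Systems of Equations to Auctions

A *system* consists of equations
$$t_i=c_i+\sum_{e\to i}r_e\,\varphi_e(t_{\mathrm{src}(e)}),\qquad i=1,\dots,N.\tag{3}$$
Each *term* $e$ has a source variable, a target variable (possibly the same), an integer weight $r_e\ge1$, and a function $\varphi_e:\mathbb R\to[-1,1]$. The system has *distortion* $\varepsilon$ if there is $\lambda>0$ such that, for every $i$ and all $k_e\in\{0,1,2\}$, all difference quotients of
$$t\mapsto t+\sum_{\mathrm{src}(e)=i}k_e\varphi_e(t)$$
lie in $[\lambda,(1+\varepsilon)\lambda]$.

**Lemma 3.1.** *A system of distortion $\varepsilon$ yields an $\varepsilon$-auction with $n=N+1$ bidders and any number $m\ge\sum_e(r_e+2)$ of items, including a block of $r_e+2$ items for each term. In every $\delta$-equilibrium, the bidders' best utilities $t$, in units of $\lambda$, satisfy (3) up to error $nm\delta$. Every price in block $e$ is within $n\delta$ of $\alpha_e=2-\varphi_e(t_{\mathrm{src}(e)})$.*

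*Proof.* There is one bidder per variable and one quasilinear *anchor*. Valuations add across blocks, and items outside the blocks are worthless. In block $e$:

- the anchor values one item at $4$;
- the target values up to $r_e$ items at $4$ each;
- the source values up to two items at $\alpha_e\in[1,3]$ each, in addition to her first $r_e$ if she is also the target.

Finally, add $c_i-2\sum_{e\to i}r_e-t_i$ to all of bidder $i$'s values. These Hicksian valuations are sums of concave functions of cardinality on disjoint blocks, so they are GS. The distortion condition gives (1) once utility is rescaled by $\lambda$.

Block $e$ has $r_e+1$ slots worth $4$ and two worth $\alpha_e$. Deleting one of its items loses $\alpha_e$. Duplicating one gains $\alpha_e$, with the two copies going to the anchor and the source. So $d_{j0}=-d_{0j}=\alpha_e$ for each $j$ in the block. At the prices $\alpha_e$, bidder $i$'s surplus is the right side of (3) minus $t_i$.

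In a $\delta$-equilibrium, every supply $b$ satisfies
$$W_{v^t}(b)-p\cdot b\le0\le W_{v^t}(\mathbf 1)-p(I)+n\delta.$$
Taking $b=\mathbf 1\pm\chi_j$ gives $|p_j-\alpha_e|\le n\delta$, and likewise $p_j\le n\delta$ for worthless items. All surpluses vanish at $p$, so (3) holds up to $nm\delta$. ∎

A *program* for a map $C:[0,1]^2\to[0,1]^2$ has an input $z=(z_1,z_2)\in\mathbb R^2$ and assignments
$$z_k=c_k+\sum_{e\to k}\psi_e(z_{\mathrm{src}(e)}),\qquad \mathrm{src}(e)<k,\quad k\ge3.$$
Two of its variables, $z_{o(1)}$ and $z_{o(2)}$, equal the coordinates of $D=C([z])-[z]$. The program has *size* $(E,U)$, with $U\ge1$, if it has at most $E$ variables and $E$ terms, and each $\psi_e$ is piecewise linear, $U$-Lipschitz and bounded by $U$ in absolute value.

Programs can take maxima and minima, since $\max(a,b)=a+(b-a)^+$. Boundedness is no restriction: once the inputs are clamped, all variables are bounded and the $\psi_e$ can be truncated.

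**Lemma 3.2.** *Given a program of size $(E,U)$ and $m>3E+13$, there is an $\varepsilon$-auction with $m$ items, at most $E+1$ bidders, and $\varepsilon=4/(m-3E-13)$. The prices of any $\delta$-equilibrium reveal, to within $nm\delta$, a point $z\in[0,1]^2$ with $\|C(z)-z\|_\infty\le\delta\,(mU)^{O(E)}$.*

*Proof.* Let $r=\lfloor(m-3E-10)/2\rfloor\ge2$ and $\theta=1/(2r^2(E+2)U)$. Substitute $t_1=z_1$, $t_2=z_2$, and $t_k=\theta^kz_k$ for $k\ge3$. The assignments become equations whose terms have weight one, are $\theta U$-Lipschitz, and are bounded by $1$. For $i=1,2$, add the equation
$$t_i=r\cdot\frac{[t_i]}{r}+\theta\max(-1,\min(1,t_{o(i)})).\tag{4}$$
Its first term is a *loop* of weight $r$, and its second has weight one.

The system needs at most $2(r+2)+3(E+2)\le m$ items. Its difference quotients lie in $[1-r^{-2},\,1+2/r+r^{-2}]$. The ratio of these endpoints is $1+2/(r-1)\le1+\varepsilon$, so Lemma 3.1 applies.

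Suppose all equations hold up to $\eta=nm\delta$. By induction on $k$, the number $\theta^{-k}t_k$ is within $\eta(2EU/\theta)^E$ of the true value of $z_k$ on input $(t_1,t_2)$. So (4) gives
$$\big|(t_i-[t_i])-\theta^{o(i)+1}D_i\big|\le\eta\,(mU)^{O(E)}.$$
If $t_i>1$ then $D_i\le0$, and if $t_i<0$ then $D_i\ge0$. The two summands therefore never cancel, and $|D_i|\le\delta(mU)^{O(E)}$. Take $z=([t_1],[t_2])$. Any price in the $i$th loop block is within $n\delta$ of $2-z_i/r$, which reveals $z_i$. ∎

## 4 Stable Dual Solutions of the Configuration LP

For monotone GS profiles $v,v'$, define
$$\operatorname{dist}(v,v')=\sum_i\Big(\max_S\,(v_i'-v_i)(S)-\min_S\,(v_i'-v_i)(S)\Big).$$
By (1),
$$\operatorname{dist}(v^t,v^{t'})\le\varepsilon\|t-t'\|_1.\tag{5}$$
Write $\bar p=p(I)/m$ and $p^\circ=p-\bar p\mathbf 1$. The three constants in the next lemma produce the three thresholds.

**Lemma 4.1.** *There are rules $\pi^q$ (for $q\in\mathbb R^m$), $\mu$ and $\nu$, each selecting a point of $P(v)$ in polynomial time, with the following properties. Let $\Delta=\operatorname{dist}(v,v')$.*

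1. *$\|\pi^q(v)-\pi^q(v')\|_1\le m\Delta$. Also, $\pi^q(v)$ is continuous in $q$, and equals $q$ if $q\in P(v)$.*
2. *$\|\mu(v)-\mu(v')\|_1\le m\Delta/2$.*
3. *$\|\nu(v)^\circ-\nu(v')^\circ\|_1\le(m+1)\Delta/4$ and $\|\nu(v)-\nu(v')\|_\infty\le\Delta$.*

*Proof.* All the numbers $W_{v'}(b)-W_v(b)$ lie in one interval of length $\Delta$. Hence $d_{jk}$ changes by at most $\Delta$ between $v$ and $v'$. So does $d_{jk}-d_{kj}$, because it too is a difference of just two values of $W$.

By the triangle inequality in Fact 2.3, for each $k\in I_0$ the vectors $(d_{jk})_j$ and $(-d_{kj})_j$ satisfy all the constraints $y_j-y_l\ge d_{jl}$. These constraints are preserved by adding constants, by averaging, and by coordinatewise maxima and minima.

(1) Set
$$\pi^q_j=\max\Big\{d_{j0},\ \min\big\{-d_{0j},\ \max_{k\in I}(q_k+d_{jk})\big\}\Big\}.$$
This satisfies the constraints between items and lies in $[d_{j0},-d_{0j}]$, so $\pi^q\in P(v)$. If $q\in P(v)$, the inner maximum is $q_j$, and $\pi^q=q$. Each coordinate changes by at most $\Delta$.

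(2) Set $\mu_j=(d_{j0}-d_{0j})/2$. This is the midpoint of the least and greatest Walrasian prices, which Thompson [1981] proposed for assignment games. Each coordinate changes by at most $\Delta/2$.

(3) Set $\nu_j=y_j-y_0$, where
$$y_j=\frac1{2(m+1)}\sum_{k\in I_0}(d_{jk}-d_{kj}).$$
Then $\nu\in P(v)$ by averaging. Let $h$ be the change in $y$. Each $|h_j|\le\Delta/2$, which gives the second bound. For $A\subseteq I$, the pairs $j,k\in A$ cancel in $h(A)$, so
$$|h(A)|\le\frac{|A|(m+1-|A|)}{2(m+1)}\,\Delta\le\frac{m+1}{8}\,\Delta.$$
The change in $\nu^\circ$ has sum zero. If $A$ is its positive support, its $\ell_1$ norm is
$$2\Big(\big(1-\tfrac{|A|}m\big)h(A)-\tfrac{|A|}m\,h(I\setminus A)\Big)\le\frac{m+1}4\,\Delta.\qquad∎$$

**Lemma 4.2.** *Let $p\in P(v)$ and $p'\in P(v')$. If $|v_i'(S)-v_i(S)-c_i|\le\eta_i$ for all $i,S$, then*
$$\|\sigma(v',p')-\sigma(v,p)-c\|_1\le\sum_i\eta_i+\|p-p'\|_1.$$

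*Proof.* Let $(S_i)$ and $(S_i')$ be equilibrium partitions. Evaluating each bundle in the other market gives
$$-\eta_i-(p'-p)^+(S_i)\le\sigma_i(v',p')-\sigma_i(v,p)-c_i\le\eta_i+(p-p')^+(S_i').$$
Sum over $i$, using disjointness. ∎

We also need a substitute for surplus at prices that do not clear the market. For any $q\in\mathbb R^m$ and $T\subseteq B$, let
$$f_{v,q}(T)=\max\Big\{\sum_{i\in T}\big(v_i(S_i)-q(S_i)\big):S_i\text{ disjoint}\Big\}.$$
This is submodular by Fact 2.4, and evaluating it is a GS welfare problem. If $q\in P(v)$, it is additive and $x(f_{v,q})=\sigma(v,q)$.

**Lemma 4.3.** *The function $h=f_{v,q'}-f_{v,q}$ satisfies $h(B)-2h(T)\le\|q'-q\|_1$ for all $T$.*

*Proof.* Reusing an optimal allocation gives $-h(T)\le\|(q'-q)^+\|_1$.

We claim that $g(q)=f_{v,q}(B)-f_{v,q}(T)$ is nonincreasing in $q$. For $w\ge0$, add a bidder with additive valuation $w$ to the market with valuations $v_i-q$. She takes all leftover items, so together with her, any set $T'$ attains $f_{v,q+w}(T')+w(I)$. Fact 2.4 now gives $g(q+w)\le g(q)$.

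With $q\wedge q'$ denoting the coordinatewise minimum, it follows that
$$h(B)-h(T)\le g(q\wedge q')-g(q)\le f_{v,q\wedge q'}(B)-f_{v,q}(B)\le\|(q'-q)^-\|_1.$$
Add the two bounds. ∎

**Lemma 4.4.** *For $f,f'$ as in Fact 2.5, $\|x(f)-x(f')\|_\infty\le2\|f-f'\|_\infty$.*

*Proof.* Let $x=x(f)$, $x'=x(f')$ and $\eta=\|f-f'\|_\infty$. By symmetry, suppose $x_i<x_i'$. The sets $A=\{k:x_k\le x_i\}$ and $A'=\{k:x_k'<x_i'\}$ are level sets of $x$ and $x'$, and $i\in A\setminus A'$. By Fact 2.5 and submodularity,
$$x(A\setminus A')\ge f(A)-f(A\cap A')\ge f(A\cup A')-f(A')\ge x'(A\setminus A')-2\eta.$$
On $A\setminus A'$ we have $x'_k-x_k\ge x_i'-x_i$. Hence $x_i'-x_i\le2\eta$. ∎

## 5 Main Results and an Application

**Theorem 5.1.** *If $\varepsilon<1/m$, the set of Walrasian prices of every $\varepsilon$-auction is a retract of $\mathbb R^m$, and hence contractible. If $m\ge2$ and $\varepsilon>1/(m-1)$, it is disconnected for some $\varepsilon$-auction with two bidders.*

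For fixed $n,m,\varepsilon$, a *price rule* assigns a Walrasian price vector to every $\varepsilon$-auction. We measure the distance between two auctions by $\sum_i\sup_{S,t}|v_i^t(S)-\tilde v_i^t(S)|$.

**Theorem 5.2.** *If $\varepsilon<2/m$, there is a Lipschitz price rule. If $m\ge3$ and $\varepsilon>2/(m-2)$, there is no continuous price rule, even for two bidders.*

**Theorem 5.3.**

1. *For $\varepsilon$-auctions with $\varepsilon\le4/(m+10)$, a $\delta$-equilibrium can be computed deterministically in time polynomial in $n$, $m$ and $\log(H/\delta)$. If the auction is piecewise linear, an exact WE can be computed in polynomial time.*
2. *There is an absolute constant $m_0$ such that, for every $m>m_0$ and $\varepsilon\ge4/(m-m_0)$, any deterministic algorithm for $\delta$-equilibria of $\varepsilon$-auctions needs $\delta^{-\Omega(1)}$ queries as $\delta\to0$. This holds with $n=O(1)$ and $H=O(m)$.*
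3. *For every fixed $\gamma\in(0,1)$, computing an exact WE of an explicitly given piecewise-linear $\varepsilon$-auction with $\varepsilon=4/(m-m^\gamma)$ is PPAD-hard.*

**Theorem 5.4.** *If net substitutability is dropped, computing exact fractional WE prices for piecewise-linear $\varepsilon$-quasilinear bidders is PPAD-hard at $\varepsilon=2^{-m/7}$.*

For the quasilogarithmic preferences of Baldwin et al. [2020], the condition in Theorem 5.3(1) bounds the share of her wealth that a bidder would pay for the whole lot.

**Corollary 5.5.** *Let $u_i(S,a)=(Y_i-a)/(Y_i-w_i(S))$, where $Y_i>0$ is rational and $w_i$ is a rational monotone GS valuation with $w_i(\emptyset)=0$. If $w_i(I)\le4Y_i/(m+14)$ for all $i$, an exact WE can be computed in polynomial time.*

*Proof.* We have $v_i^t(S)=Y_i-t(Y_i-w_i(S))$, which is monotone and GS for $t\ge1$. Its slopes differ by a factor of at most $(m+14)/(m+10)$. Utilities below $1$ do not occur in equilibrium, so we may redefine $v_i^t=v_i^1+(1-t)Y_i$ there. Shift and rescale utility, and apply Theorem 5.3(1). ∎

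## 6 Proof of the Main Results

### 6.1 Proof of Theorem 5.1

**[Part 1, below the threshold]** Let $\rho(v)\in P(v)$ be a rule satisfying $\|\rho(v)-\rho(v')\|_1\le L\operatorname{dist}(v,v')$. Define
$$\Phi_\rho(t)=t+\frac{\sigma(v^t,\rho(v^t))}{1+\varepsilon}.$$
Apply Lemma 4.2 with $c_i=-(1+\varepsilon)(t_i'-t_i)$ and $\eta_i=\varepsilon|t_i'-t_i|$. Together with (5), this gives
$$\|\Phi_\rho(t)-\Phi_\rho(t')\|_1\le\frac{\varepsilon+L\varepsilon}{1+\varepsilon}\,\|t-t'\|_1.\tag{6}$$
If $L\varepsilon<1$, there is a unique fixed point $t$, and $\rho(v^t)$ is Walrasian by (2).

Take $\rho=\pi^q$ and $L=m$. The contraction is uniform in $q$, so its fixed point $t(q)$ is continuous. Thus $q\mapsto\pi^q(v^{t(q)})$ maps $\mathbb R^m$ continuously into the Walrasian prices. If $q$ is Walrasian with utilities $t$, then $\pi^q(v^t)=q$ and $t$ is the fixed point. The map is therefore a retraction.

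**[Part 2, above the threshold]** Let $\alpha(t)=1+\varepsilon-\varepsilon[t]$. Bidder 2 is quasilinear and values nothing. Bidder 1 has
$$v_1^t(S)=(1+\varepsilon)\min(|S|,m-1)+\alpha(t)\,\mathbf 1_{\{S=I\}}-t.$$
This is concave in $|S|$ and satisfies (1). Bidder 1 wins everything, and the Hicksian market has Walrasian prices $[0,\alpha(t)]^m$. By (2), she has utility $t$ in some equilibrium if and only if
$$0\le(m-1)(1+\varepsilon)+\alpha(t)-t\le m\,\alpha(t).$$
The right inequality says $(m-1)\varepsilon[t]\le t$. So $t=0$ occurs, and no $t\in(0,1]$ does. The equilibrium $p=0$ gives $t>1$. Her best utility is continuous in $p$, so the price set is disconnected. ∎

### 6.2 Proof of Theorem 5.2

**[Part 1, below the threshold]** Use (6) with $\rho=\mu$ and $L=m/2$, and output $\mu(v^t)$ at the fixed point. Let $\kappa<1$ be the contraction factor.

Consider two auctions at distance $\eta$. At any common $t$, their midpoint prices differ by at most $m\eta$ in $\ell_1$. By Lemma 4.2, their maps $\Phi_\mu$ differ by at most $(m+1)\eta$. Their fixed points therefore differ by at most $(m+1)\eta/(1-\kappa)$. Lemma 4.1(2) and (5) now show that the rule is Lipschitz.

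**[Part 2, above the threshold]** The one-variable system
$$t=c+(m-2)\,[\varepsilon t/2]$$
has distortion $\varepsilon$, with $\lambda=1$. Lemma 3.1 turns it into a family of two-bidder auctions with $m$ items, continuous in $c\in\mathbb R$.

A continuous price rule would give a continuous solution $t(c)$. Since $t(c)-c$ is bounded, this function would map onto $\mathbb R$. Its left inverse $t\mapsto t-(m-2)[\varepsilon t/2]$ would then be injective. But that map increases for $t<0$ and decreases on $[0,2/\varepsilon]$, a contradiction. ∎

### 6.3 Proof of Theorem 5.3

**[Part 1, the algorithm]** At nonnegative prices, every bidder's best utility lies in $[0,H]$. So we may redefine $v_i^t=v_i^0-t$ for $t<0$, and $v_i^t=v_i^H-(t-H)$ for $t>H$, without changing the $\delta$-equilibria. By (1), we then have $v_i^t(I)-v_i^t(\emptyset)\le(1+2\varepsilon)H\le2H$. Hence $P(v^t)\subseteq[0,2H]^m$ for all $t$.

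For a target average price $R\in[0,2H]$, define
$$s(t,R)=R-\overline{\nu(v^t)},\qquad q(t,R)=\nu(v^t)+s(t,R)\mathbf 1,\qquad x(t,R)=x\big(f_{v^t,\,q(t,R)}\big).$$
The inner loop of the algorithm starts from $t=0$ and repeats $t\leftarrow t+x(t,R)$. The outer loop bisects on $R$ to make the shift $s$ vanish.

*Step 1: the inner loop shrinks the residual.* Fix $R$. Let $x=x(t,R)$, $t'=t+x$ and $x'=x(t',R)$, and write $q=q(t,R)$ and $q'=q(t',R)$. We claim that
$$\|x'\|_1\le\frac{\varepsilon(m+9)}4\,\|x\|_1\le\Big(1-\frac1{m+10}\Big)\|x\|_1.\tag{7}$$

By (1), $v_i^{t_i'}(S)-v_i^{t_i}(S)+x_i$ lies in $[-\varepsilon x_i^+,\varepsilon x_i^-]$. Also $x(T)\le f_{v^t,q}(T)$, with equality at $T=B$. Therefore
$$f_{v^{t'},q}(T)\ge-\varepsilon\|x^+\|_1\ \text{ for all }T,\qquad f_{v^{t'},q}(B)\le\varepsilon\|x^-\|_1.$$
Take $T=\{i:x_i'\le0\}$. By Fact 2.5 and Lemma 4.3,
$$\|x'\|_1=f_{v^{t'},q'}(B)-2f_{v^{t'},q'}(T)\le2\varepsilon\|x\|_1+\|q'-q\|_1.$$
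Finally, $q'-q=\nu(v^{t'})^\circ-\nu(v^t)^\circ$. By Lemma 4.1(3) and (5), its norm is at most $\varepsilon(m+1)\|x\|_1/4$. This proves (7).

At $t=0$, all values of $f_{v^0,q}$ lie in $[0,2(n+m)H]$, so $\|x(0,R)\|_1\le2(n+m)H$. Fix $\eta\in(0,1)$, and let $t(R)$ be the result of exactly
$$K=\big\lceil(m+10)\ln\big(2(n+m)H/\eta\big)\big\rceil$$
steps. Then $\|x(t(R),R)\|_1\le\eta$.

*Step 2: the result depends continuously on $R$.* Inequality (7) does not make the update a contraction, and we do not claim that its fixed point is unique. A crude Lipschitz bound is enough for bisection.

Between $(t,R)$ and $(t',R')$, each value of $f_{v^t,q(t,R)}$ changes by at most
$$\Big(1+\varepsilon+\frac{\varepsilon(m+1)}4\Big)\|t-t'\|_1+m|R-R'|\le2\|t-t'\|_1+m|R-R'|.$$
Lemma 4.4 gives
$$\|x(t,R)-x(t',R')\|_1\le4n\|t-t'\|_1+2nm|R-R'|.\tag{8}$$
So the map $(t,R)\mapsto(t+x(t,R),R)$ is $\Lambda$-Lipschitz in $\ell_1$, with $\Lambda=5nm$. The function $s$ is $1$-Lipschitz by Lemma 4.1(3) and (5). Hence $s^*(R)=s(t(R),R)$ is $\Lambda^K$-Lipschitz. Moreover, $s^*(0)\le0\le s^*(2H)$.

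*Step 3: bisection.* Round each iterate to $O(K\log\Lambda+\log(1/\eta))$ binary places. By Step 2, this computes in polynomial time a point $\tilde t$ with $\|\tilde t-t(R)\|_1\le\eta$.

If $|s(\tilde t,R)|\le2\eta$, stop. Otherwise $s^*(R)$ has the sign of $s(\tilde t,R)$, and we keep the half interval on which $s^*$ changes sign. We must stop once the interval is shorter than $\eta\Lambda^{-K}$, which takes polynomially many rounds.

On stopping, let $p=\nu(v^{\tilde t})$, and let $(S_i)$ be an optimal partition for $v^{\tilde t}$. By (8), $\|x(\tilde t,R)\|_1\le5n\eta$. Also $\|p-q(\tilde t,R)\|_1\le2m\eta$. Since $x(f_{v^{\tilde t},p})=\sigma(v^{\tilde t},p)$, Lemma 4.4 yields
$$\|\sigma(v^{\tilde t},p)\|_\infty\le\zeta:=5(n+m)\eta.$$
By (1), bidder $i$'s best utility at $p$ is at most $\tilde t_i+\zeta$, while $v_i^{\tilde t_i+\zeta}(S_i)\ge p(S_i)-3\zeta$. We have a $3\zeta$-equilibrium, so it suffices to take $\eta\le\delta/(15(n+m))$.

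*Step 4: exactness.* In the piecewise-linear case, fix $(S_i)$ and a closed interval of linearity containing each $\tilde t_i$. Minimize $\xi$ over $(p,t,\xi)$ subject to the following constraints:

- $p\ge0$, and each $t_i$ lies in its interval;
- no single addition, deletion or swap improves $S_i$ for $v_i^{t_i}$ at $p$;
- $|v_i^{t_i}(S_i)-p(S_i)|\le\xi$ for every $i$.

This is an LP whose size is bounded by a polynomial independent of $\eta$. So its optimum is either $0$ or at least $2^{-Q}$, for a polynomial $Q$ known in advance. Step 3 shows that the optimum is at most $\zeta$. If we choose $\eta$ with $\zeta<2^{-Q}$, the optimum is $0$. An optimal solution is then a WE by Fact 2.3 and (2).

**[Part 2, the query bound]** We use the planar Sperner problem. Each point $w\in\{0,\dots,G\}^2$ has a color $g(w)\in\{(1,0),(0,1),(-1,-1)\}$. The bottom side has color $(0,1)$, the rest of the left side has color $(1,0)$, and the rest of the boundary has color $(-1,-1)$. Finding a unit square with all three colors takes $G^{\Omega(1)}$ deterministic queries [Crescenzi and Silvestri, 1998; see also Chen and Deng, 2009].

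For $y\in[0,G]^2$ and $z\in[0,1]^2$, set
$$F(y)=\sum_w\big(\tfrac23-\|y-w\|_\infty\big)^+g(w),\qquad C(z)=[z+F(Gz)/G].$$
The points of positive weight lie in one unit square, and their total weight is at least $1/6$.

Suppose $\|C(z)-z\|_\infty\le1/(20G)$, and let $y=Gz$. If $F_k(y)>1/20$, then $y_k\ge G-1/20$, so only points with $w_k=G$ have weight. These all have $g_k(w)\le0$, a contradiction. The case $F_k(y)<-1/20$ is symmetric. Thus $\|F(y)\|_\infty\le1/20$.

The coordinates of $F(y)$ are differences between the total weights of the colors. If a color were missing, the total weight would be at most $3/20<1/6$. So $y$ lies in a three-colored square.

We now give $C$ a program with a constant number of terms, using shifted grids as in Kolmogorov's [1957] superposition theorem. For $a\in\{0,1\}$, let $Z_a$ be the integers of parity $a$ in $[0,G]$. Define piecewise-linear functions of one variable:

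- $h_a(y)=\big(\tfrac23-\min_{k\in Z_a}|y-k|\big)^+$;
- $J_a(y)$ is the nearest point of $Z_a$ wherever $h_a(y)>0$, interpolated linearly in between and constant beyond;
- $\Gamma_k$ interpolates the table $(G+1)w_1+w_2\mapsto g_k(w)$.

For a parity class $(a,b)$, put
$$\beta=\min(h_a(y_1),h_b(y_2)),\qquad\tau=\Gamma_k\big((G+1)J_a(y_1)+J_b(y_2)\big).$$
The class contributes $\beta\tau$ to $F_k(y)$. Since $0\le\beta\le1$, and $\tau\in\{-1,0,1\}$ whenever $\beta>0$, this product equals $\max(-\beta,\min(\beta,\tau))$.

Summing over the four classes gives a program of size $(E,O(G^2))$, with $E$ an absolute constant. Let $m_0=3E+13$ and apply Lemma 3.2. Each query to the auction can be answered with $O(1)$ color queries. For a suitable $\delta=(mG)^{-O(1)}$, a $\delta$-equilibrium locates a three-colored square among $O(1)$ candidates. The bound follows.

**[Part 3, PPAD-hardness]** Mehta [2014, Theorem 14] shows that it is PPAD-hard to find an exact fixed point of a map $C:[0,1]^2\to[0,1]^2$ given by a circuit of rational constants, additions, maxima and multiplications by constants. Such a circuit gives a program with $E$ and $\log U$ polynomial, in which each $\psi_e$ has $O(1)$ pieces. Choose a polynomially large $m$ with $m^\gamma>3E+13$, and apply Lemma 3.2 with $\delta=0$. ∎

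### 6.4 Proof of Theorem 5.4

Start from the same circuit, and use the system in Lemma 3.2 with $r=2^{\ell+1}$, where $\ell\ge3E+19$ is even and $O(E)$. We replace each loop block by a much smaller gadget.

For bidder $i\in\{1,2\}$, create levels $L_0,\dots,L_\ell$ of three items each. She values up to two items of $L_0$ at $2-[t_i]/r$ each, and up to two items of $L_\ell$ at $4$ each. For each $k<\ell$, add two identical quasilinear bidders. Each has value $6$ for any bundle containing two items of $L_k$ and one of $L_{k+1}$, and value $0$ otherwise.

Fix $t$. Give bidder $i$ one item of $L_0$ and two of $L_\ell$, and satisfy one bidder of each pair. This allocation is supported by the level prices
$$p_k=2-(-2)^k[t_i]/r\in[1,3].$$
So the Hicksian market has a WE. By LP duality, each of its fractional WE price vectors then supports every optimal partition [Bikhchandani and Mamer, 1997].

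Permuting a level preserves optimality, and in each level someone holds exactly one item. Prices are therefore constant on levels. Bidder $i$ forces $p_0=2-[t_i]/r$. Each pair, having a winner and a loser, forces $2p_k+p_{k+1}=6$. The displayed prices are thus the only possible ones, and the other blocks are priced as in Lemma 3.1.

Bidder $i$'s surplus from the gadget is $2(4-p_\ell)=4+[t_i]$. After subtracting $4$ in place of $2r$ from her values, every fractional WE again solves the system. It therefore reveals a fixed point of $C$.

The distortion is still $2/(r-1)$, but now $m\le6(\ell+1)+3(E+2)\le7(\ell-1)$. Hence $2/(r-1)\le2^{1-\ell}\le2^{-m/7}$. ∎

## 7 Conclusion

For net substitutes, the quasilinear picture fails in three stages, as $\varepsilon m$ passes $1$, $2$ and $4$. These are worst-case statements, and the computational lower bounds concern exact or high-precision equilibria. Several questions remain.

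- *How hard is a coarse approximation?* We do not know whether time polynomial in $n$, $m$ and $H/\delta$ is achievable for every constant value of $\varepsilon m$.
- *Do normal goods raise the thresholds?* Our loops use bidders who bid more when they are poorer.
- *What happens between substitutes and general preferences?* Other unimodular demand types also guarantee existence, but our algorithm relies on submodularity over sets of bidders.
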